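# A SHORT PROOF OF THE ERROR BOUND FOR CONTAINMENT MIN HASH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment min hash, due to Koslicki and Zabeti, estimates the Jaccard index of two sets by first estimating the containment of one in the other. Their main theorem bounds the probability of a large relative error when the set sizes are known and the membership tests are independent with success probability $C+p$. Here $C>0$ is the containment index and $p$ accounts for false positives. We give a short, self-contained proof with a slightly better constant. The reciprocals of the two relative errors are affine functions of each other, so a single triangle inequality replaces the separate calculations for the two tails. We prove the bound in the form that Koslicki and Zabeti derive and use. The statement in their preprint omits a square, without which it is false.

**Keywords:** *Min hash, Jaccard index, containment, relative error, concentration inequalities.*

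## 1. Introduction

Min hash [2] estimates the Jaccard index $J$ of two sets $A$ and $B$ from a random sample of their union. If $B$ is much larger than $A$, as when a metagenome is compared with a single genome, few samples land in the intersection. Koslicki and Zabeti [5] proposed sampling from $A$ alone and looking up each sample in a Bloom filter for $B$. This gives an estimate of the containment index $C$, which they convert into an estimate of $J$. Containment was later also estimated by Mash Screen [9] and by FracMinHash, which is analyzed in [3].

The main theorem of [5], its Proposition 2.2, is an exponential bound on the probability that the converted estimate has relative error at least $\delta$. The proof there, which is the only one we know of, treats overestimates and underestimates separately. Each event is solved for the containment estimate through a chain of rational expressions in the set sizes. This produces two thresholds, to which two different Chernoff inequalities are applied, and the resulting bounds are then compared and merged.

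We prove the same theorem, in the same sampling model, from one identity. If $\varepsilon$ and $r$ are the signed relative errors of the containment and Jaccard estimates, then either both vanish or

$$\frac1\varepsilon=\frac{1+J}{r}+J .$$

Taking absolute values handles both tails at once and gives exactly the threshold in [5]. It remains to bound the deviation of a sample mean. We prove the required inequality in a few lines, so the only probabilistic tools used are independence and Markov's inequality.

Both ingredients have antecedents. The first-order version of the identity, $r\approx(1+J)\varepsilon$, appears in Joshi [4, Section 7], and Li and König [7] use the delta method to pass in the opposite direction, from Jaccard estimates to intersection sizes. We need the exact form because the theorem is not asymptotic. The inequality for the sample mean is a special case of Bernstein's inequality [1, Chapter 2], and its proof is standard; see for instance the version that Levchenko [6] credits to Vu. The improved constant comes from this classical inequality.

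The whole proof is in Section 2. Section 3 gives the resulting number of hash functions and addresses two points in the statement in [5]: a missing square, and the meaning of the false positive rate. Throughout, references to [5] are to the preprint of October 5, 2017.

## 2. Methods

### 2.1. Preliminaries

#### 2.1.1. *Jaccard and containment index*

Let $A$ and $B$ be finite sets of known size. We assume $A\cap B\neq\emptyset$, so that relative errors are defined, and write

$$J=\frac{|A\cap B|}{|A\cup B|},\qquad C=\frac{|A\cap B|}{|A|}.$$

#### 2.1.2. *A tail bound*

Write $\bar Y=(Y_1+\dots+Y_k)/k$.

**Lemma 2.1.** *Let $Y_1,\dots,Y_k$ be independent Bernoulli variables with mean $q$ and variance at most $v$. For $0<t\le v$,*

$$P\left(|\bar Y-q|\ge t\right)\le 2e^{-3kt^2/(8v)}.$$

*Proof.* For $|x|\le\frac34$, the exponential series gives

$$e^x\le 1+x+\tfrac{x^2}{2}\left(1+\tfrac14+\tfrac1{16}+\cdots\right)=1+x+\tfrac23x^2 .$$

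With $\lambda=3t/(4v)\le\frac34$, it follows that $\mathbb E\,e^{\pm\lambda(Y_i-q)}\le 1+\frac23\lambda^2v=1+\frac12\lambda t\le e^{\lambda t/2}$. Put $S=\sum_i(Y_i-q)$. By Markov's inequality and independence,

$$P(|S|\ge kt)\le e^{-\lambda kt}\,\mathbb E\left(e^{\lambda S}+e^{-\lambda S}\right)\le 2e^{-\lambda kt/2}=2e^{-3kt^2/(8v)}.\qquad\square$$

### 2.2. Containment Min Hash

The method of [5] uses $k$ independent min-wise hash functions, each of which selects a uniformly random element of $A$. Let $\tilde B\supseteq B$ be the set of elements accepted by a Bloom filter for $B$, and let $Y_i$ indicate that the $i$th selected element lies in $\tilde B$. As in [5], we work in the model where

$$Y_1,\dots,Y_k\ \text{ are independent Bernoulli variables with mean } C+p,\quad p\ge0. \tag{2.1}$$

For a fixed filter, (2.1) holds exactly when $p$ is the probability that a uniform element of $A$ lies in $\tilde B\setminus B$. The estimates are

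$$C_{est}=\bar Y-p,\qquad J_{est}=\frac{|A|\,C_{est}}{|A|+|B|-|A|\,C_{est}}. \tag{2.2}$$

The denominator is positive because $C_{est}\le1$. The outer inequality below is the theorem of Koslicki and Zabeti.

**Proposition 2.2.** *Assume (2.1). For $0<\delta<1$, put*

$$\delta'=\frac{\delta\,|A\cup B|}{|A\cup B|+(1+\delta)|A\cap B|}=\frac{\delta}{1+J+\delta J}.$$

*Then*

$$P\left(\left|\frac{J_{est}-J}{J}\right|\ge\delta\right)\le 2\exp\left(-\frac{3kC^2\delta'^2}{8(C+p)}\right)\le 2e^{-\left(\frac{C}{C+p}\right)^2\delta'^2k(C+p)/3}. \tag{2.3}$$

*Proof.* Write $C_{est}=(1+\varepsilon)C$ and $J_{est}=(1+r)J$. The fraction in (2.2) has numerator $(1+\varepsilon)|A\cap B|$ and denominator $(1-J\varepsilon)|A\cup B|$. Hence $(1+r)(1-J\varepsilon)=1+\varepsilon$, that is,

$$r=\varepsilon\,(1+J+Jr). \tag{2.4}$$

If $|r|\ge\delta$, then $\varepsilon\neq0$, and dividing by $r\varepsilon$ gives

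$$\frac1{|\varepsilon|}=\left|\frac{1+J}{r}+J\right|\le\frac{1+J}{\delta}+J=\frac1{\delta'}. \tag{2.5}$$

So $|r|\ge\delta$ implies $|\bar Y-(C+p)|=|\varepsilon|C\ge\delta'C$. Lemma 2.1 with $q=v=C+p$ and $t=\delta'C\le v$ gives the first inequality. The second holds because $\frac38>\frac13$. $\square$

A reader willing to quote a Chernoff bound, as [5] does, can omit Lemma 2.1. The textbook inequality $P(|\bar Y-q|\ge\eta q)\le2e^{-\eta^2kq/3}$ for $0<\eta<1$ [8, Chapter 4], with $q=C+p$ and $\eta=\delta'C/(C+p)$, leads directly from (2.5) to the rightmost bound in (2.3).

## 3. Results

Nothing in this section is needed for the proof above.

### 3.1. Number of Hash Functions Required

Assume (2.1) and let $0<\alpha<1$. By Proposition 2.2, the relative error is less than $\delta$ with probability at least $1-\alpha$ whenever

$$k\ge\frac{8(C+p)}{3C^2}\left(\frac{1+J}{\delta}+J\right)^2\ln\frac2\alpha .$$

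The right side is $8/9$ of the number given in [5, equation (2.9)].

### 3.2. The Square in the Exponent

The displayed statement of [5, Proposition 2.2] has $\delta'$ where (2.3) has $\delta'^2$. This is a misprint: the square is present both in the conclusion of the proof there and in the subsequent equation (2.9).

The square cannot be removed. Assume (2.1) with $A$, $B$ and $p$ fixed and $C+p<1$. Take $\delta=k^{-2/3}$ and let $k\to\infty$. Since $\delta'\ge\delta/3$, we have $k\delta'\to\infty$, so the bound without the square tends to $0$. On the other hand, $C_{est}\ge-1$ gives

$$1+J_{est}=\frac{|A|+|B|}{|A|+|B|-|A|C_{est}}\ge\frac12 ,$$

and (2.4) says that $r=\varepsilon(1+J_{est})$. Therefore

$$P(|r|\ge\delta)\ge P\left(\sqrt k\,|\varepsilon|\ge2k^{-1/6}\right)\longrightarrow1,$$

because $\sqrt k\,\varepsilon$ has a nondegenerate normal limit by the central limit theorem.

### 3.3. The False Positive Rate

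A false positive rate is usually understood as a conditional probability: the chance that an element is accepted, given that it is not in $B$. If a fixed filter accepts a fraction $p$ of $A\setminus B$, then $Y_i$ has mean $C+p(1-C)$ instead of $C+p$. With this meaning of $p$, the estimate $\bar Y-p$ converges to $(1-p)C$, so (2.3) fails when $p>0$, $\delta$ is small and $k$ is large. Dividing by $1-p$ removes the bias, and the same proof then applies.

**Proposition 3.1.** *Let $0\le p<1$, and let $Y_1,\dots,Y_k$ be independent Bernoulli variables with mean $q=C+p(1-C)$. Define $J_{est}$ as in (2.2), but with $C_{est}=(\bar Y-p)/(1-p)$. For $\delta$ and $\delta'$ as in Proposition 2.2,*

$$P\left(\left|\frac{J_{est}-J}{J}\right|\ge\delta\right)\le2\exp\left(-\frac{3(1-p)kC^2\delta'^2}{8(C+p)}\right).$$

*In particular, if $p\le1/9$, this estimate satisfies the rightmost bound in (2.3).*

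*Proof.* Again $C_{est}\le1$, and the derivation of (2.4) and (2.5) is unchanged. Thus $|r|\ge\delta$ implies $|\bar Y-q|=(1-p)|\varepsilon|C\ge(1-p)\delta'C$. Since $p\le q\le C+p$, the variance $q(1-q)$ is at most $v=(1-p)(C+p)$. Apply Lemma 2.1 with this $v$ and $t=(1-p)\delta'C\le v$. Finally, $\frac38(1-p)\ge\frac13$ when $p\le\frac19$. $\square$

In both propositions, $p$ describes the behavior of the given filter on $A$. Neither accounts for a difference between this value and the rate for which the filter was designed, or for errors in estimating $|A|$ and $|B|$. The bound in [5] does not account for these effects either.

## 4. Conclusion

The conversion from containment to Jaccard index acts affinely on the reciprocal of the relative error. This explains the threshold of Koslicki and Zabeti: $1/\delta'$ is the image of $1/\delta$ under the map $x\mapsto(1+J)x+J$. It also reduces their theorem to a triangle inequality and an elementary bound for a sample mean. The reduction is deterministic, so it applies to any containment estimate that is at most $1$, however that estimate was obtained.
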